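# The noise floor of duality structure gradient descent: sharp bounds and applications to neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality structure gradient descent (DSGD) trains a network by steepest descent in a parameter-dependent norm. With mini-batches of size $b$, Flynn's analysis guarantees a squared gradient norm only of order $1/b$, and he asked whether this can be improved. We show that it can, and determine by how much. The level reachable in polynomial time has order $b^{-1-1/k}$. Over all families of norms on $\mathbb R^d$ the sharp value is $k=d$, and under uniform convexity it is $k=2$. For networks with $K\ge2$ layers of width $n\ge2$, trained in the induced $1$- or $\infty$-norm, it is exactly $k=(K-1)n^2+n+1$. For the spectral norm we determine $k$ up to an additive $O(n)$. A constant factor below these levels, the running time can be exponential in $\sqrt b$ for every step-size at most one. The network lower bounds are attained by networks that satisfy all of Flynn's assumptions.

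## 1 Introduction

Euclidean stochastic gradient descent can reach any accuracy with a fixed batch size, provided its step-size is small. Steepest descent in other norms behaves differently, because its direction is a nonlinear function of the gradient estimate. Flynn [9] studied the iteration
$$w(t+1)=w(t)-\epsilon\,\rho_{w(t)}(g(t)),\tag{1}$$
where $g(t)$ is an unbiased gradient estimate and $\rho_w$ is a duality map for a norm depending on $w$. He bounded the expectation of
$$\tau=\inf\{t\ge1:\|\nabla f(w(t))\|_{w(t)}^2\le\gamma\}.$$
For neural networks his Theorem 4.10 requires $\gamma>\sigma^2$, where $\sigma^2$ is a variance bound proportional to $1/b$. Whether this restriction can be relaxed is left open there.

We find a transition at $\gamma\asymp b^{-1-1/k}$, which we call the *noise floor*. Above it, $\mathbb E[\tau]=O(b^3)$ for a suitable step-size. Below it, there are problems with $\mathbb E[\tau]\ge e^{c\sqrt b}$ for every $\epsilon\in(0,1]$.

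| Class of problems | $k$ |
|---|---|
| All families of norms on $\mathbb R^d$, $d\ge2$ | $d$ |
| Families with convexity parameter $\mu\in(0,1)$ | $2$ |
| Networks with $K,n\ge2$, induced $q$-norm, $q\in\{1,\infty\}$ | $(K-1)n^2+n+1$ |
| The same with $q=2$ | between $(K-1)n^2-2n+3$ and $(K-1)n^2+2n+1$ |

The exponent $1$ in Flynn's threshold is therefore never optimal, but the possible gain shrinks like the reciprocal of the number of weights. The argument has three parts.

**Flat directions.** When the unit sphere has flat pieces, noise in some coordinates can hide the true gradient in another. A signal of relative size $r$ is then seen only when all the hiding coordinates happen to be small. The expected progress can be as low as $r^k$.

**Corners.** A mini-batch average differs from a Gaussian vector by a relative error of order $b^{-1/2}$. At a corner of the unit sphere, this error can push the objective upward at the same order. The floor is where the two effects balance, at $r^k\asymp b^{-1/2}$.

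**Realization by networks.** Our hard problems are averages of bounded ridge functions. At large weights, DSGD on a network with a suitable activation reproduces the dynamics on these problems over any prescribed horizon.

### 1.1 Outline

Section 2 shows that a variance bound alone permits no improvement. Section 3 gives matching bounds for general norms (Theorems 3.4 and 3.6, Corollary 3.7). Section 4 treats networks (Theorems 4.2 and 4.3), and Section 5 discusses the scope of the results. The longer proofs are in the appendix.

### 1.2 Related work

The Euclidean analysis is due to Ghadimi and Lan [10]. For a family of norms with convexity parameter $\mu$, Flynn [9, Theorem 3.5] obtained the threshold $\frac{1-\mu}{1+\mu}\sigma^2$. More recently, Naganuma et al. [14] controlled the bias of steepest descent through a noise scale in the dual norm. Estimates of this kind require the gradient to be at least comparable to the noise. Our upper bounds apply when it is asymptotically smaller.

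For sign descent, Bernstein et al. [2] used growing batches, and Karimireddy et al. [12] gave examples of non-convergence. Chen et al. [4] related the bias to the gap between mean and median, which is also the mechanism at our corners. The closest precedent for our upper bound is Safaryan and Richtárik [15, Lemma 3], who use third moments to show that the sign of a single coordinate can be informative below the noise level. Do, Dereich and Jentzen [7] proved that skewed data can prevent Muon from converging at a fixed batch size. We know of no earlier determination of the floor for general norms or for DSGD.

Our normal approximation follows the exchangeable-pair method of Bonis [3], whose central limit theorem is stated for identity covariance. Eldan, Mikulincer and Zhai [8] allow any covariance, with a logarithmic loss. We need a bound that is uniform in the covariance and has no such loss, so we include a proof.

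The exit-time estimate is a drift argument in the manner of Hajek [11]. The network construction borrows two ideas: storing many functions in one activation, from Maiorov and Pinkus [13], and linearizing by scaling, from Chizat, Oyallon and Bach [5].

**Notation.** Throughout, $\|\cdot\|$ and $\|\cdot\|_w$ are the norms in which *gradients* are measured, and $|\cdot|$ is a Euclidean norm. Put $\phi=\frac12\|\cdot\|^2$. A duality map is a selection $\rho(g)\in\partial\phi(g)$; see [6]. Define
$$\Delta(x,u)=\phi(x+u)+\phi(x-u)-2\phi(x).$$
The norm has *convexity parameter* $\mu$ if $\Delta(x,u)\ge\mu\|u\|^2$ for all $x,u$. Positive constants $c,C$ may change from line to line and never depend on $b$, $\epsilon$ or $T$.

## 2 Motivating example

Measure gradients in $\mathbb R^3$ by
$$\|(\alpha,\beta,y)\|=\max\{|\alpha|,\ |\beta|+|y|\}.$$
This is the maximum norm in the coordinates $(\alpha,y+\beta,y-\beta)$, so (1) is greedy coordinate descent.

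**Proposition 2.1.** *Let $0<\eta<1/2$. There are a smooth convex $f\ge0$ and unbiased estimates with $\|g(t)-\nabla f(w(t))\|\le1+6\eta$ such that $\mathbb P(\tau=\infty)>0$ for all $\gamma<1$ and all $\epsilon>0$.*

*Proof.* Let $\ell=(1,\eta,0)$ and $f(w)=H(\ell\cdot w)$, where $H\ge0$ is smooth and convex, $H''$ is bounded, and $H'=1$ on $[0,\infty)$. Start at $w(1)=0$.

The noise is $(0,\eta(\beta-1),y)$, where $y$ is a random sign and $\beta$ equals $-1$ or $7$ with probabilities $3/4$ and $1/4$. While $\ell\cdot w\ge0$, the gradient has norm one and $\rho(g)=(1+\eta|\beta|)(0,\operatorname{sgn}\beta,y)$. Hence $\mathbb E[\ell\cdot\rho(g)]=\eta(\eta-\frac12)<0$. Thus $\ell\cdot w(t)$ is a random walk with positive drift, and it stays nonnegative forever with positive probability. ∎

Letting $\eta\to0$ shows that $\gamma>\sigma^2$ is the best possible condition under a variance bound. Any improvement must use the fact that $g(t)$ is an average.

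## 3 The Noise Floor for General Norms

**Assumption 3.1.** The objective $f=\frac1N\sum_if_i$ on $\mathbb R^d$, $d\ge2$, is continuously differentiable, and $G=f(w(1))-\inf f$ is finite. For all $w,g,i$ and $\epsilon>0$,
$$f(w-\epsilon\rho_w(g))\le f(w)-\epsilon\nabla f(w)\cdot\rho_w(g)+\tfrac L2\epsilon^2\|g\|_w^2,$$
$$\|\nabla f_i(w)-\nabla f(w)\|_w\le M.$$
The estimate $g(t)$ is the average of $\nabla f_i(w(t))$ over $b$ independent uniform indices.

The first lemma compares a mini-batch with a Gaussian vector.

**Lemma 3.2.** *Let $X_1,\dots,X_b$ be i.i.d. centered vectors in $\mathbb R^d$ with $|X_i|\le1$. Their sum $S$ can be coupled with a centered Gaussian vector $Z$ of the same covariance so that $\mathbb E|S-Z|^4\le C$, where $C$ depends only on $d$.*

We associate an index $k$ with a norm in any of three ways.

- **(a)** The norm is arbitrary, and $k=d$.
- **(b)** The norm has convexity parameter $\mu>0$, and $k=2$.
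- **(c)** There is $a>0$ such that every $u$ admits a subspace $V$ of codimension at most $m$ with
$$\max_\pm\|x\pm u\|\ge\|x\|+a\|u\|\qquad(x\in V),\tag{2}$$
and $k=m+2$.

In the next two statements, constants depend only on $d$ and, where relevant, on $\mu$ or $a$.

**Lemma 3.3.** *Let one of (a)–(c) hold. Let $g$ be the average of $b$ i.i.d. vectors with mean $\ell$, each within distance $M$ of $\ell$. If $\|\ell\|^2\ge CM^2b^{-1-1/k}$, then*
$$\mathbb E[\ell\cdot\rho(g)]\ge\frac cb\Big(\|\ell\|^2+\frac{M^2}b\Big).$$

**Theorem 3.4.** *Let Assumption 3.1 hold, and let the norms $\|\cdot\|_w$ satisfy one of (a)–(c) uniformly in $w$. If $\gamma\ge CM^2b^{-1-1/k}$ and $0<\epsilon\le c/(Lb)$, then*
$$\mathbb E[\tau]\le1+\frac{CGb^2}{\epsilon M^2}.$$

*Proof.* Condition on the past at a time $t<\tau$, and put $\ell=\nabla f(w(t))$. John's theorem gives $\mathbb E\|g(t)\|^2\le2\|\ell\|^2+2dM^2/b$ in the local norm. By Assumption 3.1 and Lemma 3.3, the expected decrease of $f$ is at least $c\epsilon M^2/b^2$. Summing gives
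$$G\ge c\epsilon M^2b^{-2}\,\mathbb E[\min(\tau,T)-1].$$
Let $T\to\infty$. ∎

For the lower bound we isolate the geometry behind Section 2.

**Definition 3.5.** A norm has a *flat corner of order $m\ge1$* if there are linearly independent vectors $\ell_\alpha,\ell_\beta,\ell_1,\dots,\ell_m$ with the following properties, where $(\alpha,\beta,y)$ denotes $\alpha\ell_\alpha+\beta\ell_\beta+\sum_jy_j\ell_j$.

1. $\|(\alpha,\beta,y)\|$ is even in $\beta$.
2. $\|(\alpha,\beta,y)\|=\|(0,\beta,y)\|$ whenever $|\alpha|+|\beta|<\max_j|y_j|$.
3. $\|(\alpha,\beta,y)\|=\|(0,0,y)\|+|\beta|$ in a neighborhood of $(0,0,e_1)$.

**Theorem 3.6.** *Fix a norm with a flat corner of order $m$, and put $k=m+2$. For every large $b$ there is a problem satisfying Assumption 3.1, with $w(1)=0$ and $L,M,G\le C$, such that for $\gamma=cb^{-1-1/k}$,*
$$\mathbb P(\tau\le T)\le T\exp(-c\sqrt b/\epsilon)\qquad\text{for all }T\ge1,\ \epsilon\in(0,1].\tag{3}$$
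*This holds even if the element of $\partial\phi(g(t))$ used in (1) is chosen as a function of all batches drawn so far.*

*Each loss has the form $f_i(w)=h_i(\ell\cdot w)$ with $|h_i|,|h_i'|,|h_i''|\le C$. Here $\ell$ is one of $\ell_\beta,\ell_1,\dots,\ell_m$, or a combination of $\ell_\alpha$ and $\ell_\beta$ with coefficients in $(0,1]$.*

**Corollary 3.7.** *Cases (a) and (b) of Theorem 3.4 are sharp. The bound (3) holds with $k=d$ for the maximum norm on $\mathbb R^d$. For each $\mu\in(0,1)$, it holds with $k=2$ for some norm with convexity parameter $\mu$.*

## 4 Application to Neural Networks

We recall the setting of [9, Section 4]. The weights are $w_1,\dots,w_K\in\mathbb R^{n\times n}$, and the network computes $y^0=x$ and $y^j=\psi(w_jy^{j-1})$. The losses are $f_i(w)=|y^K(w;x_i)-z_i|^2$. Call the problem *admissible* if $|\psi|\le1$, the derivatives $\psi',\psi''$ are bounded, and all inputs and targets have entries in $[-1,1]$.

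For $q\in\{1,2,\infty\}$, a gradient $\ell=(\ell^1,\dots,\ell^K)$ has local norm
$$\|\ell\|_w=\max_j\frac{\|\ell^j\|_{(q)}}{p_j(w)}.$$
Here $\|\cdot\|_{(1)}$ sums the largest absolute entry of each column, $\|\cdot\|_{(\infty)}$ does the same for rows, and $\|\cdot\|_{(2)}$ is the nuclear norm.

The function $p_j^2$ is a polynomial in the induced norms of $w_{j+1},\dots,w_K$. It has degree two in each variable and a positive coefficient on the product of their squares, and $p_K$ is a positive constant. The coefficients depend on $\psi$ only through $\|\psi'\|_\infty$ and $\|\psi''\|_\infty$ [9, Proposition 4.3].

For admissible problems, the smoothness inequality in Assumption 3.1 holds with $L=1$ [9, Lemma 4.7]. Moreover $\|\nabla f_i(w)\|_w\le\sqrt{8n}$ [9, proof of Lemma 4.9], so we may take $M=2\sqrt{8n}$. Every local norm is linearly isometric to
$$\|\ell\|=\max_j\|\ell^j\|_{(q)}.\tag{4}$$
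In this section $K,n\ge2$, and constants depend only on $K$ and $n$.

**Proposition 4.1.** *For $q\in\{1,\infty\}$, the norm (4) satisfies (c) and has a flat corner, both with $m=(K-1)n^2+n-1$. For $q=2$, it satisfies (c) with $m=(K-1)n^2+2n-1$ and has a flat corner of order $(K-1)n^2-2n+1$.*

Combining this with Theorem 3.4 lowers the threshold of [9, Theorem 4.10].

**Theorem 4.2.** *Let $k=(K-1)n^2+n+1$ if $q\in\{1,\infty\}$, and $k=(K-1)n^2+2n+1$ if $q=2$. For every admissible problem, mini-batch DSGD with $\epsilon=c/b$ satisfies $\mathbb E[\tau]\le1+CGb^3$ whenever $\gamma\ge Cb^{-1-1/k}$.*

The next theorem shows that, for $q\in\{1,\infty\}$, the further structure of a network does not improve this exponent.

**Theorem 4.3.** *Let $k=(K-1)n^2+n+1$ if $q\in\{1,\infty\}$, and $k=(K-1)n^2-2n+3$ if $q=2$. For every large $b$ and every $T$, there are an admissible problem with $O(b)$ examples and an initial point with $f(w(1))\le2$ such that, for $\gamma=cb^{-1-1/k}$,*
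$$\mathbb P(\tau\le T)\le T\exp(-c\sqrt b/\epsilon)\qquad\text{for all }\epsilon\in(0,1].$$
*The quantities $\|\psi'\|_\infty$ and $\|\psi''\|_\infty$ are absolute constants.*

With $T=\lfloor\frac12e^{c\sqrt b}\rfloor$, this gives a single network on which $\mathbb E[\tau]\ge T/2$ for every step-size in $(0,1]$.

## 5 Discussion

For the two polyhedral norms, Theorems 4.2 and 4.3 answer Flynn's question within his own class of networks. To reach level $\gamma$ in polynomial time with a step-size at most one, a batch of order $\gamma^{-k/(k+1)}$ is necessary and sufficient. The dominant term $(K-1)n^2$ in $k$ comes from the greedy choice of layer, which lets every weight in the other layers help to hide the signal. The gain $b^{1/k}$ becomes large only when $b$ is exponential in the number of weights.

Some questions remain. For the spectral norm our two values of $k$ differ by $4n-2$. We have not optimized the dimension-dependent constants or the factor $b^3$. Finally, the hard networks use large initial weights and an activation that depends on $b$ and $T$. Both [9, Theorem 4.10] and Theorem 4.2 are uniform over these choices, but a particular activation such as $\tanh$ may have a lower floor.

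## References

1. L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.
2. J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
3. T. Bonis. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. arXiv:1905.13615.
4. X. Chen, T. Chen, H. Sun, Z. S. Wu, M. Hong. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.
5. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
6. K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.
7. T. Do, S. Dereich, A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton-Schulz polynomial from implementations. arXiv:2608.04607.
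8. R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 2020.
9. T. Flynn. The duality structure gradient descent algorithm: analysis and applications to neural networks. arXiv:1708.00523.
10. S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
11. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
12. S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
13. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 1999.
14. H. Naganuma et al. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001.
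15. M. Safaryan, P. Richtárik. Stochastic sign descent methods: New algorithms and better theory. arXiv:1905.12938.

## Appendix: Proofs of main results

### A.1 Proof of Lemma 3.2

Choose coordinates in which the covariance of $S$ is $\Sigma=\operatorname{diag}(s_j^2)$. Take $S$, $Z\sim N(0,\Sigma)$ and $U\sim N(0,I)$ independent, and set
$$Y_\theta=\cos\theta\,(S+U)+\sin\theta\,Z,\qquad0\le\theta\le\pi/2.$$
The laws of $Y_\theta$ solve the continuity equation with velocity $\mathbb E[\dot Y_\theta\mid Y_\theta]$. The Wasserstein distance $W_4$ between the endpoints of such a curve is at most the integral of the $L^4$ norm of its velocity [1, Theorem 8.3.1]. Since $W_4(S,Y_0)\le C$, it suffices to bound this integral.

Put $\lambda=\tan\theta$ and $B=U+\lambda Z$, and let $\Gamma=I+\lambda^2\Sigma$ be the covariance of $B$. Then $Y_\theta=\cos\theta\,(S+B)$ and $\mathbb E[Z\mid B]=\lambda\Sigma\Gamma^{-1}B$. Therefore
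$$\mathbb E[\dot Y_\theta\mid Y_\theta]=\sin\theta\;\mathbb E[\Sigma\Gamma^{-1}B-S-U\mid Y_\theta].\tag{5}$$

Let $X_i'$ be independent copies of the $X_i$, and define
$$D_i=X_i'-X_i,\qquad\zeta_i=D_i^T\Gamma^{-1}B,\qquad a_i^2=D_i^T\Gamma^{-1}D_i\le4.$$
For bounded $F$, exchanging $X_i$ with $X_i'$ and then shifting the Gaussian density gives
$$\mathbb E[D_iF(S+B)]=-\mathbb E[D_iF(S+D_i+B)]=-\mathbb E[D_ie^{\zeta_i-a_i^2/2}F(S+B)].$$
Also $\mathbb E[\sum_iD_i\mid Y_\theta]=-\mathbb E[S\mid Y_\theta]$. Together these show that
$$\mathbb E[S\mid Y_\theta]=\mathbb E\Big[\sum_iV_i\,\Big|\,Y_\theta\Big],\qquad V_i=\tfrac12D_i\big(e^{\zeta_i-a_i^2/2}-1\big).$$
We now bound $\sum_iV_i-\Sigma\Gamma^{-1}B$ in $L^4$.

*Conditional mean.* Since $D_i$ is symmetric,
$$\sum_i\mathbb E[V_i\mid B]-\Sigma\Gamma^{-1}B=\tfrac12\sum_i\mathbb E\big[D_i(e^{-a_i^2/2}\sinh\zeta_i-\zeta_i)\,\big|\,B\big].$$
Given $D_i$, the variable $\zeta_i$ is $N(0,a_i^2)$, so the term in parentheses has $L^4$ norm at most $Ca_i^3$. By Minkowski's inequality and $\sum_i\mathbb E|D_{ij}|^3\le4s_j^2$, the whole expression has $L^4$ norm at most
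$$C\sum_i\mathbb E a_i^3\le C\sum_js_j^2(1+\lambda^2s_j^2)^{-3/2}.$$

*Fluctuation.* Given $B$, the $V_i$ are i.i.d. We have $\mathbb E|V_1|^4\le C\mathbb Ea_1^2$, and Minkowski's inequality bounds the $L^2$ norm of $\mathbb E[|V_1|^2\mid B]$ by $C\mathbb Ea_1^2$. Since $b\,\mathbb Ea_1^2\le2d/\lambda^2$, expanding the fourth power gives
$$\mathbb E\Big|\sum_i(V_i-\mathbb E[V_i\mid B])\Big|^4\le C(\lambda^{-2}+\lambda^{-4}).$$

The $L^4$ norm of (5) is therefore at most
$$C\sin\theta\Big(1+\lambda^{-1}+\sum_js_j^2(1+\lambda^2s_j^2)^{-3/2}\Big).$$
The first two terms contribute a bounded integral. For the others, use $\sin\theta\,d\theta\le\lambda\,d\lambda$ and $\int_0^\infty\lambda s^2(1+\lambda^2s^2)^{-3/2}d\lambda\le1$. ∎

### A.2 Proof of Lemma 3.3

By John's theorem we may assume $|x|\le\|x\|\le\sqrt d\,|x|$. Multiply all vectors by $\sqrt b/M$, and put $h=b^{-1/2}$, $u=\ell/2$ and $r=\|u\|$. We must show that
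$$r\ge Ch^{1/k}\quad\Longrightarrow\quad\mathbb E[\ell\cdot\rho(g)]\ge ch^2(1+r^2).\tag{6}$$
By Lemma 3.2, $g=\ell+Z+\xi$, where $Z$ is centered Gaussian, $\mathbb E|Z|^2\le1$ and $\mathbb E|\xi|^4\le Ch^4$. The vectors $Z$ and $\xi$ may be dependent.

**A comparison inequality.** Convexity gives
$$\ell\cdot\rho(g)\ge\phi(g)-\phi(Z+\xi),\qquad\phi(g)\ge2\phi(Z+u)-\phi(Z-\xi).$$
Since $Z$ is symmetric, it follows that
$$\mathbb E[\ell\cdot\rho(g)]\ge\mathbb E\Delta(Z,u)-\mathbb E\Delta(Z,\xi).\tag{7}$$
The function $\Delta(x,\cdot)$ is nonnegative, convex and even, and it vanishes at zero. It also satisfies
$$\Delta(x,u)=\|x\|\big(\|x+u\|+\|x-u\|-2\|x\|\big)+\tfrac12\sum_\pm(\|x\pm u\|-\|x\|)^2.\tag{8}$$
In particular $\Delta(Z,\xi)\le C(|Z|+|\xi|)|\xi|$, so $\mathbb E\Delta(Z,\xi)\le Ch$. Thus (6) follows from (7) whenever
$$\mathbb E\Delta(Z,u)\ge cr^2\min(1,r)^{k-2}.\tag{9}$$
This settles case (b).

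**Case (c).** Suppose $V$ satisfies (2). By (8), $\Delta(x,u)\ge a^2r^2/8$ for every $x$ within distance $ar/4$ of $V$. Let $s_j\le1$ be the principal standard deviations of the projection of $Z$ onto $V^\perp$. Requiring each principal coordinate to be at most $cr$ in absolute value gives
$$\mathbb E\Delta(Z,u)\ge cr^2\prod_j\min(1,r/s_j).\tag{10}$$
There are at most $m$ factors, so (9) holds.

**Case (a).** The line $V=\mathbb Ru$ satisfies (2) with $a=1$, so (10) holds with $d-1$ factors. Let $s=\min_js_j$. If $s\le r$, one factor equals one and (9) follows.

Suppose instead that $r<s\le1$. Then (10) gives
$$\mathbb E\Delta(Z,u)\ge cr^{d+1}/s,\tag{11}$$
and we need a better bound on the error term in (7).

Write $Z=QU$ with $U$ standard Gaussian and $Q$ a Euclidean contraction. By the definition of $s$, we can decompose
$$\xi=\omega u+Q\zeta,\qquad|\zeta|\le|\xi|/s,\qquad|\omega|\le C|\xi|/(sr).$$
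Let $R=\theta\sqrt{sr^{d+1}}$ and $\lambda=2\sqrt d\,R/s$, where $\theta$ is a small constant. Then $\lambda\le1$.

On the event $|\xi|\le R$ we have $|\omega|\le C\theta\sqrt{r^{d-1}/s}\le\frac12$, and $2\zeta$ lies in the convex hull of the vectors $\pm\lambda e_j$. Convexity of $\Delta(Z,\cdot)$ then yields
$$\Delta(Z,\xi)\le\tfrac12\Delta(Z,u)+\sum_j\Delta(Z,\lambda Qe_j).$$
Shifting the Gaussian density,
$$\mathbb E\Delta(Z,\lambda Qe_j)=2\,\mathbb E\big[\phi(QU)(e^{-\lambda^2/2}\cosh\lambda U_j-1)\big]\le C\lambda^2\le C\theta^2r^{d+1}/s.$$

For the complementary event, choose the constant in (6) so that $h\le\theta^2r^d$. Hölder's inequality and $3d\ge2d+2$ give
$$\mathbb E[\Delta(Z,\xi);\,|\xi|>R]\le\frac{C\,\mathbb E[(|Z|+|\xi|)|\xi|^3]}{R^2}\le\frac{Ch^3}{R^2}\le C\theta^4r^{d+1}/s.$$
For small $\theta$, these bounds combine with (7) and (11) to give $\mathbb E[\ell\cdot\rho(g)]\ge cr^{d+1}\ge ch^2$. ∎

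### A.3 Proof of Theorem 3.6

**The problem.** Let $P=\kappa b$, where $\kappa\ge8$ is an integer, and let $\theta\in(0,1]$. Both $\kappa$ and $\theta$ are fixed later, and until then constants do not depend on them. Put
$$\alpha_0=\theta b^{-1/2-1/(2k)},\qquad\ell_0=\alpha_0\ell_\alpha+\ell_\beta/P.$$
For large $b$ we have $\alpha_0\ge1/b$.

Fix a smooth compactly supported $H$ with $H'=\frac12$ on $[-3,-1]$, $H'=2$ on $[1,3]$, and $\frac12\le H'\le2$ in between.

Let $\chi\ge0$ be smooth and $P$-periodic, vanishing outside $(-1,1)+P\mathbb Z$, with $|\chi'|\le C$ and $\sum_{i=0}^{P-1}\chi(s-i)=1$. Then $\Theta(s)=\int_0^s(\chi-1/P)$ is periodic and $|\Theta|\le1$.

There are $m+2$ equally likely types of example:

- a *signal* type, with loss $H(\ell_0\cdot w)$;
- a *skew* type, with loss $\Theta(\ell_\beta\cdot w-i)$, where $i$ is uniform in $\{0,\dots,P-1\}$;
- for each $j\le m$, a *noise* type, with loss $\sin(\ell_j\cdot w+i\pi/2)$, where $i$ is uniform in $\{0,1,2,3\}$.

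Repeating examples turns this into a uniform average of $4P(m+2)$ losses. The skew and noise types have zero mean gradient. With $s=\ell_0\cdot w$, therefore,
$$\nabla f(w)=H'(s)\,\ell_0/(m+2).$$
Its norm exceeds $c\alpha_0$ while $|s|\le3$, and $L,M,G\le C$. It remains to keep $s$ in $[-3,3]$.

**One batch.** Suppose $|s|\le3$. Let $\nu_0$ and $\nu_1$ be the fractions of signal and skew examples in the batch. Let $J$ count the skew examples at which $\chi\ne0$. It is dominated by a $\mathrm{Bin}(b,2/P)$ variable, so it has bounded moments and $\mathbb P(J>0)\le2/\kappa$.

The batch gradient is $g=(\alpha,\beta,y)$, where
$$\alpha=\nu_0H'(s)\alpha_0,\qquad0\le\beta-\frac{\nu_0H'(s)-\nu_1}{P}\le\frac Jb.$$
Consequently $|\alpha|+|\beta|\le r:=(3+J)\alpha_0$ and $\mathbb E\|g\|^2\le C/b$.

Call the batch *balanced* if every type occurs between $0.9$ and $1.1$ times as often as expected. This fails with probability at most $Ce^{-cb}$.

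Condition on the types in a balanced batch and on its skew examples. Then $\alpha,\beta,J$ are fixed. The variables $by_j$ are independent, and each is a sum of order $b$ bounded i.i.d. terms with mean zero and variance $\frac12$. Since $r\ge1/b$, the Berry–Esseen theorem gives
$$\mathbb P\big(\max_j|y_j|\le r\big)\le(Cr\sqrt b)^m.\tag{12}$$
It also shows that, for large $b$, the vector $\sqrt b\,y$ falls in any fixed box around $e_1$ with probability bounded below.

**The drift.** Let $v\in\partial\phi(g)$ be the update direction, and put $v_\alpha=\ell_\alpha\cdot v$ and $v_\beta=\ell_\beta\cdot v$. Both are $O(\|g\|)$. One step changes $s$ by $-\epsilon Y$, where $Y=\alpha_0v_\alpha+v_\beta/P$.

By property 2, $v_\alpha=0$ unless $\max_j|y_j|\le r$, in which case $\|g\|\le Cr$. So (12) gives
$$\alpha_0|\mathbb Ev_\alpha|\le C\alpha_0^{m+2}b^{m/2}+Ce^{-cb}=C\theta^kb^{-3/2}+Ce^{-cb}.\tag{13}$$

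Now let $1\le|s|\le3$ and $\varsigma=\operatorname{sgn}s$. In a balanced batch with $J=0$, the coordinate $\beta$ has sign $\varsigma$. Property 1 then gives $\varsigma v_\beta\ge0$. If in addition $\sqrt b\,y$ lies in a small box around $e_1$, property 3 and homogeneity give $\varsigma v_\beta=\|g\|\ge cb^{-1/2}$. Applying Cauchy–Schwarz to the batches that are unbalanced or have $J>0$, we obtain
$$\varsigma\,\mathbb Ev_\beta\ge\big(c-C\kappa^{-1/2}-Ce^{-cb}\big)b^{-1/2}.\tag{14}$$

Fix $\kappa$ large and then $\theta$ small. For large $b$, (13) and (14) imply
$$\varsigma\,\mathbb EY\ge cb^{-3/2}\qquad(1\le|s|\le3).$$
Throughout $|s|\le3$ we also have $|Y|\le Cb^{-1/2}<1$ and $\mathbb EY^2\le Cb^{-2}$. All these estimates hold for every choice of $v$.

**The exit time.** Let $\lambda=c_0\sqrt b/\epsilon$ with $c_0$ small. Using $e^x\le1+x+x^2$ for $|x|\le1$, we see that $e^{\lambda|s|}$ does not increase in conditional expectation when $1\le|s|\le3$. When $|s|<1$, its next value is at most $e^{2\lambda}$.

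Stop the process when $|s|$ first exceeds $3$. At time $T$, the expectation of $e^{\lambda|s|}$ is then at most $Te^{2\lambda}$. By Markov's inequality, the probability of having stopped is at most $Te^{-\lambda}$. ∎

### A.4 Proof of Corollary 3.7

For $d\ge3$, the maximum norm has a flat corner of order $d-2$. Take $\ell_\alpha=e_1$, $\ell_\beta=e_2-e_3$, $\ell_1=e_2+e_3$, and $\ell_j=e_{j+2}$ for $j\ge2$.

For $0\le\mu<1$, put $\eta=\frac{1-\mu}{1+\mu}$ and define a norm on $\mathbb R^2$ by
$$\|(x,\beta)\|^2=(1-\eta)(x^2+\beta^2)+\eta(|x|+|\beta|)^2.$$
Then $\Delta(\cdot,u)\ge(1-\eta)|u|^2\ge\mu\|u\|^2$. For $\mu=0$ this norm is isometric to the maximum norm on $\mathbb R^2$.

Repeat A.3 with $m=1$, $k=2$, $\ell_\alpha=\ell_1=e_1$ and $\ell_\beta=e_2$, so that $g=(\alpha+y,\beta)$. Definition 3.5 was used only to obtain (13) and (14), and we verify these directly.

First, $|v_\alpha-\alpha-y|\le|\beta|$ and $\mathbb Ey=0$. Hence $\alpha_0|\mathbb Ev_\alpha|\le C\alpha_0^2=C\theta^2b^{-3/2}$, which is the bound needed from (13). Second, if $\beta\ne0$ then $v_\beta$ has the sign of $\beta$ and $|v_\beta|\ge\eta|\alpha+y|$. This gives (14).

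Adding Euclidean coordinates extends the example to any $d$ without changing $\mu$. ∎

### A.5 Proof of Proposition 4.1

By transposition it suffices to treat $q=1$ and $q=2$.

**Condition (c).** Given $u$, relabel the layers so that $\|u^1\|_{(q)}=\|u\|$. In both cases $V$ will require $x^2=\dots=x^K=0$.

For $q=1$, permute rows and columns so that $|u^1_{11}|\ge\|u\|/n$. Choose a sign $\varsigma$ with $|u^1_{11}+\varsigma u^1_{21}|\ge|u^1_{11}|$. Require the first column of $x^1$ to have the form $\lambda(1,-\varsigma,0,\dots,0)^T$, which imposes $n-1$ conditions. By the identity
$$\max(|s|,|s'|)=\tfrac12|s+\varsigma s'|+\tfrac12|s-\varsigma s'|,$$
the first columns of $x^1+u^1$ and $x^1-u^1$ together contribute at least $|u^1_{11}|+2|\lambda|$ to the two norms. The triangle inequality in the other columns then gives
$$\|x+u\|+\|x-u\|\ge2\|x\|+\|u\|/n.\tag{15}$$

For $q=2$, change orthonormal bases so that $u^1$ is diagonal with $u^1_{11}\ge\|u\|/n$. Require the first row and column of $x^1$ to vanish, which imposes $2n-1$ conditions. The matrices $x^1\pm u^1$ are block diagonal, and (15) follows again.

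Thus (2) holds with $a=1/(2n)$ in both cases.

**Flat corners.** Each of the vectors in Definition 3.5 will be a single matrix entry.

For $q=1$, let $\alpha$ and $\beta$ be entries $(1,1)$ and $(1,2)$ of layer 1. Let $y'$ be the rest of its first column, and let $y''$ consist of all other layers. On these coordinates the norm is
$$\max\big\{\max(|\alpha|,\|y'\|_\infty)+|\beta|,\ \|y''\|\big\}.$$

For $q=2$, let $\alpha$ and $\beta$ be the $(1,1)$ entries of layers 1 and 2. Let $y'$ be the lower right $(n-1)\times(n-1)$ block of layer 2, and let $y''$ consist of layers $3,\dots,K$. The norm is
$$\max\big\{|\alpha|,\ \|y'\|_{(2)}+|\beta|,\ \|y''\|\big\}.$$

Take $y=(y',y'')$. Each layer norm dominates the largest absolute entry, so properties 1–3 hold. Counting the entries of $y$ gives the stated orders. ∎

### A.6 Proof of Theorem 4.3

Fix $b$ and $T$. Apply Theorem 3.6 to the flat corner from A.5. Call the variable $v=(v_1,\dots,v_K)$ and the threshold $\gamma_0$. Each loss can be written as
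$$\tilde f_i(v)=h_i\Big(\sum_{j=1}^Ka_{ij}^Tv_j\eta_{ij}\Big),$$
where $a_{ij}$ is a probability vector, $a_{iK}$ is a coordinate vector, and $\|\eta_{ij}\|_\infty\le2$. Indeed, in each layer the ridge direction is nonnegative and supported on one row or one column. The column case is needed only for $q=\infty$, in layer $1<K$.

We construct a sequence of networks whose rescaled dynamics converge to those of this problem.

**Fixing the norms.** Fix a nonzero smooth compactly supported $\psi_0$ with $|\psi_0|\le1$. The activation will consist of a translate of $\psi_0$ and further pieces, all with disjoint supports. These pieces will be small enough in $C^2$ that $\|\psi'\|_\infty=\|\psi_0'\|_\infty$ and $\|\psi''\|_\infty=\|\psi_0''\|_\infty$.

The functions $p_j$ are therefore fixed in advance. There are constants $\pi_j>0$ such that
$$p_j(w)/\Lambda^{K-j}\to\pi_j\tag{16}$$
whenever $\Lambda\to\infty$ and every weight matrix, divided by $\Lambda$, tends to $\mathbf 1\mathbf 1^T$.

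**Weights and data.** Let $\theta>0$ be a small constant. Choose sequences of matrices and vectors
$$A_j\to\mathbf 1\mathbf 1^T,\qquad y_i^{j-1}\to\theta^j\pi_j\eta_{ij}\qquad(1\le j\le K)$$
such that all entries of all the vectors $A_jy_i^{j-1}$ are distinct. A generic choice works, because these entries are distinct polynomials in the variables being chosen.

Let $R\to\infty$, and let $\Lambda\to\infty$ so fast that the entries of the vectors $u_{ij}=\Lambda A_jy_i^{j-1}$ are more than $4R$ apart. Set
$$w_j(1)=\Lambda A_j,\qquad x_i=y_i^0,\qquad z_i=-a_{iK}.$$

**The activation.** With $o$ indexing the entries of a vector, define
$$\psi(u_{ijo}+s)=y^j_{io}+\theta a_{ijo}s\qquad(j<K,\ |s|\le1),$$
$$\psi(u_{iKo}+s)=a_{iKo}\Big(\sqrt{1+\vartheta h_i(\theta^{-K}s)}-1\Big)\qquad(|s|\le R).$$
Cut off each piece smoothly over a unit interval on either side. Choose $\theta$ small and then $\vartheta\in(0,1)$ small, both depending only on $K$ and $n$. The pieces then have the required $C^2$ bounds, the problem is admissible, and $f(w(1))\le2$.

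**The limiting losses.** Substitute $w_j=\Lambda A_j+\Lambda^{j-K}v_j/\pi_j$. Write the pre-activation of layer $j$ on example $i$ as $u_{ij}+\Lambda^{j-K}D_{ij}(v)$. As long as the hidden pre-activations stay in their affine pieces,
$$D_{ij}=\frac{v_jy_i^{j-1}}{\pi_j}+\theta\,\frac{w_j}{\Lambda}\operatorname{diag}(a_{i,j-1})\,D_{i,j-1},$$
with the second term absent for $j=1$.

By induction, the $D_{ij}$ are polynomials in $v$ of bounded degree with convergent coefficients. On any bounded set of $v$, the hidden pre-activations thus move by $O(1/\Lambda)$, so they do eventually stay in their affine pieces. Since $a_{ij}^T\mathbf 1=1$, the same induction gives
$$a_{ij}^TD_{ij}\to\theta^j\sum_{l\le j}a_{il}^Tv_l\eta_{il}.$$
Consequently
$$f_i=1+\vartheta h_i(\theta^{-K}a_{iK}^TD_{iK})\to1+\vartheta\tilde f_i$$
in $C^1$ on bounded sets of $v$. By (16), the local norms on gradients with respect to $v$ converge to (4), uniformly on the same sets.

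**The limiting dynamics.** Put $\gamma=\vartheta^2\gamma_0$, and let $c$ be the constant in the exponent of (3). Suppose that every network in the sequence violates the claimed bound for some $\epsilon\in(0,1]$.

There are finitely many sequences of $T$ batches. For each of them, the first $T$ iterates and update directions are bounded in the $v$-coordinates, by induction on $t$. Pass to a subsequence along which all of these converge and $\epsilon\to\epsilon_\infty$.

The subgradient inequality is preserved by linear changes of variables and by these limits. The limiting iterates therefore follow (1) for the losses $\tilde f_i$, with step-size $\vartheta\epsilon_\infty$ and with subgradients depending only on the batches drawn so far.

If the limiting process has $\|\nabla\tilde f\|^2>\gamma_0$ at all times up to $T$, then all sufficiently late networks have $\tau>T$ on that sequence of batches. There are two cases.

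- If $\epsilon_\infty=0$, the limiting iterates stay at $0$, where $\|\nabla\tilde f\|^2>\gamma_0$. Eventually $\mathbb P(\tau\le T)=0$.
- If $\epsilon_\infty>0$, then (3) and $\vartheta<1$ show that eventually
$$\mathbb P(\tau\le T)\le T\exp\big(-c\sqrt b/(\vartheta\epsilon_\infty)\big)\le T\exp(-c\sqrt b/\epsilon).$$

Both cases contradict the supposition, so some network in the sequence satisfies the theorem. ∎
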